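# THE GAIN FROM OVERLAP IN BLOCK ITERATIVE METHODS FOR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping and nonoverlapping block methods are compared under the same restriction on the blocks, for example the same maximal size. The matrix is any nonsingular M-matrix. The overlapping method is any block two-stage multisplitting, stationary or not, with nonnegative weights and weak regular inner splittings, in which each variable lies in at most $q$ blocks at a time. Speed is measured asymptotically, per outer iteration. It is shown that block Jacobi with independent random partitions, drawn from a suitable distribution, is slower by at most a factor $O(1+\log q)$. If the partition must stay fixed, then the speedup of the overlapping method over point Jacobi is at most $O(1+\log q)$ times the square of the speedup of block Jacobi. This holds for every partition that locally minimizes a weighted edge cut. Both bounds are attained, up to absolute constants, by sparse Stieltjes matrices. A partition of minimum weighted cut is also shown to be the best partition for block Jacobi, up to an additive term of the order of the square root of the point Jacobi iteration count.

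**Key words.** multisplitting, two-stage methods, overlap, block Jacobi, graph partitioning, M-matrices

**AMS subject classifications.** 65F10, 65N55, 65Y05

## 1. Introduction and preliminaries.

Szyld and Jones [17] combined the multisplittings of O'Leary and White [16] with inner iterations in order to solve

$$Ax=b$$

with fewer exchanges of data between processors. Their comparison theorem concerns disjoint blocks. They studied overlap experimentally, and found that it made little difference near the best number of inner iterations. In this paper we determine how much overlap can reduce the number of outer iterations when the same local memory is available with and without it.

Frommer and Pohl [10], Jones and Szyld [12], and Frommer and Szyld [11] gave conditions under which enlarging the blocks does not slow convergence for M-matrices. These results do not limit the gain, nor do they say whether disjoint blocks of the larger size could do as well. Quantitative estimates are known for elliptic problems, under geometric assumptions on the subdomains [8], [18]. For the model problem with mesh size $h$ and subdomain diameter $H$, the speedup over point Jacobi is of order $H/h$ without overlap and $(H/h)^2$ with generous overlap. Andersen, Gleich, and Mirrokni [1] found the same square for a random walk on a cycle. Mendler-Dünner and Lucchi [15] and Tu et al. [19] showed that randomly changing blocks can outperform a fixed partition. We know of no earlier sharp bound on the advantage of overlap that is valid for all M-matrices.

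Throughout, $A=D-C$ is a nonsingular M-matrix of order $n$ with diagonal $D$, and $J=D^{-1}C$. Inequalities, products, powers, and minima of vectors are taken entrywise, and $\mathbf 1$ is the vector of ones. We use the following facts about a Z-matrix $Z$, i.e., a matrix with nonpositive off-diagonal entries [2]. It is a nonsingular M-matrix if and only if $Zf>0$ for some $f>0$. This is the case if $Z+Z^T$ is positive definite. If it is not a nonsingular M-matrix, then $Z\xi\le0$ for some nonzero $\xi\ge0$.

We fix a family of subsets of $\{1,\dots,n\}$, called *admissible*, which contains the singletons and is closed under taking subsets. Two examples are the sets with at most $m$ elements, and the subsets of given subdomains $\Omega_1,\dots,\Omega_K$ that cover all indices. Let $R_\Omega$ be the restriction to $\Omega$, and let $A_\Omega=R_\Omega AR_\Omega^T$. A *local step on $\Omega$* is an update

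$$y\leftarrow y+R_\Omega^TB^{-1}R_\Omega(b-Ay),$$

where $B$ defines a weak regular splitting of $A_\Omega$, i.e., $B^{-1}\ge0$ and $I-B^{-1}A_\Omega\ge0$. Jacobi sweeps, Gauss–Seidel sweeps in any order, and exact solves are local steps.

**DEFINITION 1.1.** A *block method of multiplicity $q$* starts with one available vector $x_0$. A vector is *assembled* if each of its entries is a convex combination of the corresponding entries of available vectors. Outer iteration $t=0,1,\dots$ has three parts.

(i) Admissible sets $\Omega_{t,1},\dots,\Omega_{t,K_t}$ are chosen, $K_t\ge1$, with no index in more than $q$ of them.

(ii) For each $k$, finitely many local steps on $\Omega_{t,k}$ are applied to an assembled vector.

(iii) The $K_t$ results become available, and $x_{t+1}$ is assembled.

All choices may depend on $t$ and on the iterates. The definition includes the two-stage multisplitting algorithm of [17] with overlapping blocks, and restricted additive Schwarz [5].

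We always consider a run whose errors $e_t=x_t-A^{-1}b$ satisfy $e_0>0$, and we set

$$\rho=\liminf_{t\to\infty}\|e_t\|^{1/t},\qquad \nu=\frac1{1-\rho},\qquad \ell=6+\ln q.$$

We assume $\rho<1$ and call $\nu$ the *iteration count*. It differs by at most one from $-1/\ln\rho$, the number of outer iterations per reduction of the error by the factor $e$. For a stationary method with iteration matrix $T\ge0$, it equals $\nu(T)=1/(1-\rho(T))$. We write $\nu_J=\nu(J)$ and call $\nu_J/\nu$ the *gain* of the method.

A partition $\Pi$ is admissible if its blocks are. It defines the block Jacobi splitting $A=M_\Pi-N_\Pi$ and the matrix $T_\Pi=M_\Pi^{-1}N_\Pi$. With $p$ inner Jacobi sweeps in place of exact solves, the iteration matrix is

$$T_{\Pi,p}=J_\Pi^p+\sum_{s=0}^{p-1}J_\Pi^sD^{-1}N_\Pi,\qquad J_\Pi=D^{-1}(C-N_\Pi),\tag{1}$$

and $T_{\Pi,p}\to T_\Pi$ as $p\to\infty$.

Our two main results apply to every block method of multiplicity $q$. In §2 we construct a random admissible partition with

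$$\nu(\mathbb E\,T_\Pi)\le1200\,\ell\,\nu .$$

In §3 we show that every admissible partition with locally minimal weighted cut satisfies

$$\nu(T_\Pi)\le8\sqrt{\ell\,\nu\,\nu_J}.$$

In §4 we show that only the constants in these bounds can be improved. Both proofs use the following comparison principle.

**LEMMA 1.2.** *If the error of a vector is at least $y$, and $Ay\le0$ on $\Omega$, then the error after a local step on $\Omega$ is still at least $y$.*

*Proof.* The error $e$ is multiplied by $E=I-R_\Omega^TB^{-1}R_\Omega A$. This matrix is nonnegative because the splitting is weak regular and $A$ is a Z-matrix. Thus $Ee\ge Ey\ge y$. □

## 2. Partitions that change.

One way to remove overlap is to color the blocks and treat one color at a time. Even for $q=2$, however, the number of colors needed can be arbitrarily large. We instead round a partition of unity to a random partition. The rounding uses exponential clocks, a device from approximation algorithms; see Kleinberg and Tardos [14] and Buchbinder, Naor, and Schwartz [4]. The main task is to find a partition of unity for which rounding preserves the rate of convergence.

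**THEOREM 2.1.** *Let a block method of multiplicity $q$ have iteration count $\nu$. There is a probability distribution on the admissible partitions such that*

$$\nu(\mathbb E\,T_\Pi)\le1200\,\ell\,\nu,$$

*and such that $\nu(\mathbb E\,T_{\Pi,p})\le2400\,\ell\,\nu$ for every integer $p\ge\nu_J/(\ell\nu)$.*

*Proof.* We write $v(i)$ for the entries of a vector $v$. Call $v$ a supersolution if $Av\ge0$, and a strict supersolution if $Av>0$. Strict supersolutions are positive. Both classes are closed under minima, since $A$ is a Z-matrix.

*Step 1. Supersolutions that follow the method.* Let $H_\Omega=I-R_\Omega^TA_\Omega^{-1}R_\Omega A$. If $v$ is a supersolution, then so is $H_\Omega v$. Moreover, $AH_\Omega v=0$ on $\Omega$, and $H_\Omega v\le v$ with equality outside $\Omega$.

Choose a strict supersolution $v_0\le e_0$. For $0\le\eta<1$ define

$$f_{t,k}=\eta v_t+(1-\eta)H_{\Omega_{t,k}}v_t,\qquad v_{t+1}=\min_kf_{t,k}.$$

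If $\eta=0$, then Lemma 1.2 and induction show that every vector available after $t$ outer iterations has error at least $v_t$. Put $\omega=e^{1/\nu}$, so that $\omega\rho<1$. Then $\omega^{t_*}v_{t_*}<v_0$ for some $t_*\ge1$. By continuity we can fix $\eta>0$ such that

$$\omega^{t_*}v_{t_*}\le v_0.\tag{2}$$

Now all $v_t$ and $f_{t,k}$ are strict supersolutions, and $f_{t,k}\le v_t$ with equality outside $\Omega_{t,k}$.

*Step 2. A partition of unity.* Put $\gamma=2\ell\nu\ge12$ and $\varepsilon=1/(1000q)$. A *label* is a pair $\alpha=(t,Q)$ with $0\le t<t_*$ and $Q\subseteq\{1,\dots,K_t\}$. Define

$$\pi_\alpha=\frac{\varepsilon^{|Q|}}{(1+\varepsilon)^{K_t}},\qquad h_\alpha=\omega^t\min\bigl(\{v_t\}\cup\{f_{t,k}:k\in Q\}\bigr),$$

$$w=\Bigl(\sum_\alpha\pi_\alpha h_\alpha^{-\gamma}\Bigr)^{-1/\gamma},\qquad \chi_\alpha=\pi_\alpha(w/h_\alpha)^\gamma.$$

Then $\chi_\alpha>0$ and $\sum_\alpha\chi_\alpha=\mathbf 1$.

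The mean that defines $w$ is concave and positively homogeneous, and has positive partial derivatives. Hence, for each $i$, some positive linear combination $g$ of the $h_\alpha$ satisfies $g\ge w$ and $g(i)=w(i)$. It follows that $(Aw)(i)\ge(Ag)(i)>0$, so $w$ is a strict supersolution.

Call $(t,Q)$ *active at $i$* if $i\in\Omega_{t,k}$ for some $k\in Q$. For each $t$ the numbers $\pi_{(t,Q)}$ sum to one, and those with a given $k\in Q$ sum to $\varepsilon/(1+\varepsilon)$. In each entry, take a $k$ that minimizes $f_{t,k}$. Using (2), we obtain

$$w^{-\gamma}\ge\frac{\varepsilon}{1+\varepsilon}\sum_{t<t_*}(\omega^tv_{t+1})^{-\gamma}\ge\frac{\varepsilon\,\omega^\gamma}{1+\varepsilon}\sum_{t<t_*}(\omega^tv_t)^{-\gamma}.$$

A label that is not active at $i$ has $h_\alpha(i)=\omega^tv_t(i)$. Since $\omega^\gamma=e^{12}q^2$,

$$\sum_{\alpha\text{ not active at }i}\chi_\alpha(i)\le\frac{1+1000q}{e^{12}q^2}<0.01.\tag{3}$$

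*Step 3. The random partition.* Let $\xi_\alpha$ be independent exponential random variables of mean one. Give each index $j$ the label $(t,Q)$ that minimizes $\xi_\alpha/\chi_\alpha(j)$. If some $k\in Q$ satisfies

$$h_{(t,Q)}(j)<h_{(t,Q\setminus\{k\})}(j),\tag{4}$$

put $j$ into a block $S_{t,k}$. Otherwise make $j$ a singleton. Condition (4) says that $f_{t,k}(j)$ is strictly smaller than $v_t(j)$ and than every other $f_{t,k'}(j)$ with $k'\in Q$. Thus $k$ is unique and $j\in\Omega_{t,k}$. We have therefore defined an admissible partition $\Pi$.

Fix an index $i$ for the rest of the proof, and let "active" mean active at $i$. For a set $\Gamma\ni i$, let $\chi_\alpha^-$ and $\chi_\alpha^+$ be the minimum and maximum of $\chi_\alpha$ on $\Gamma$, and let $Y=\sum_\alpha\chi_\alpha^+$. We claim that

$$\mathbb P(\Gamma\text{ lies in one block})\ge\frac1Y\sum_{\alpha\text{ active}}\chi_\alpha^--\varepsilon q.\tag{5}$$

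With probability at least $\chi_\alpha^-/Y$, we have $\xi_\alpha/\chi_\alpha^-<\xi_\beta/\chi_\beta^+$ for all $\beta\ne\alpha$. In that event all of $\Gamma$ receives the label $\alpha$. These events are disjoint.

For each active $\alpha=(t,Q)$, choose $k\in Q$ with $i\in\Omega_{t,k}$, and put $\alpha'=(t,Q\setminus\{k\})$. Since $\pi_\alpha=\varepsilon\pi_{\alpha'}$, the inequality $\chi_\alpha^->\varepsilon\chi_{\alpha'}^+$ implies (4) for all $j\in\Gamma$. Each $\alpha'$ arises from at most $q$ labels. Hence the active labels that violate this inequality contribute at most $\varepsilon qY$ to the sum in (5). This proves the claim.

*Step 4. A random walk tends to stay in one block.* Let $\mu=Jw/w$, so that $0\le\mu<\mathbf 1$. Choose a stochastic matrix $P$ with

$$\mu(j)P_{jl}=J_{jl}\,w(l)/w(j).$$

Let $X_0=i,X_1,\dots$ be a Markov chain with transition matrix $P$, independent of $\Pi$. Put $\Lambda_0=1$ and $\Lambda_s=\mu(X_0)\cdots\mu(X_{s-1})$. Let $\tau$ be the first $s\ge0$ with $\Lambda_{s+1}^\gamma<16/17$. This is a bounded stopping time of the chain.

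Since $Jh_\alpha\le h_\alpha$, the process $\Lambda_sh_\alpha(X_s)/w(X_s)$ is a supermartingale, and it is positive up to time $\tau$. The function $a\mapsto a^{-\gamma/2}$ is convex and decreasing. Therefore

$$Z_{\alpha,s}=\Lambda_s^{-\gamma/2}\chi_\alpha(X_s)^{1/2},$$

stopped at $\tau$, is a positive submartingale. For $s\le\tau$,

$$1\le\sum_\alpha Z_{\alpha,s}^2=\Lambda_s^{-\gamma}\le17/16.\tag{6}$$

Take $\Gamma=\{X_0,\dots,X_\tau\}$. Doob's $L^2$ maximal inequality gives

$$\mathbb E\,Y\le\sum_\alpha\mathbb E\max_{s\le\tau}Z_{\alpha,s}^2\le4\sum_\alpha\mathbb E\,Z_{\alpha,\tau}^2\le17/4 .$$

Call $\alpha$ *lost* if $Z_{\alpha,s}\le Z_{\alpha,0}/2$ for some $s\le\tau$. Let $\tau_\alpha$ be the first such $s$, or $\tau$ if there is none. By optional stopping for the submartingales $Z_\alpha$ and $Z_\alpha^2$,

$$\tfrac14\chi_\alpha(i)\,\mathbb P(\alpha\text{ lost})\le\mathbb E(Z_{\alpha,\tau_\alpha}-Z_{\alpha,0})^2\le\mathbb E\,Z_{\alpha,\tau_\alpha}^2-Z_{\alpha,0}^2\le\mathbb E\,Z_{\alpha,\tau}^2-Z_{\alpha,0}^2 .$$

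By (6), the right-hand sides sum to at most $1/16$.

Let $G\in[0,1]$ be the sum of $\chi_\alpha(i)$ over the active labels that are not lost. By (3), $\mathbb E\,G\ge1-0.01-0.25=0.74$. Each of these labels has $\chi_\alpha^-\ge\frac4{17}\chi_\alpha(i)$. By the Cauchy–Schwarz inequality,

$$\mathbb E(G/Y)\ge\mathbb E(G^2/Y)\ge(\mathbb E\,G)^2/\mathbb E\,Y.$$

Let $\zeta\le\infty$ be the first time at which the chain is outside the block of $i$. Applying (5) conditionally on the chain, we find

$$\mathbb P(\zeta>\tau)\ge(4/17)^2(0.74)^2-0.001>1/35.\tag{7}$$

*Step 5. Contraction.* Expanding (1) as a sum over paths gives, for every vector $g$,

$$(\mathbb E\,T_{\Pi,p}\,g)(i)=w(i)\,\mathbb E\left[\Lambda_{\zeta_p}\frac{g(X_{\zeta_p})}{w(X_{\zeta_p})}\right],\qquad \zeta_p=\min(\zeta,p).\tag{8}$$

Take $g=w$ and let $p\to\infty$. Then $(\mathbb E\,T_\Pi w)(i)=w(i)\,\mathbb E\Lambda_\zeta$, where $\Lambda_\infty=0$. If $\zeta>\tau$, then

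$$\Lambda_\zeta\le(16/17)^{1/\gamma}\le1-\frac1{17\gamma}.$$

Thus (7) gives $\mathbb E\Lambda_\zeta\le1-1/(1190\,\ell\nu)$. Since $i$ was arbitrary and $w>0$, the first assertion follows.

For the second, put $r=e^{-1/\nu_J}>\rho(J)$ and choose $u>0$ with $Ju\le ru$. Conditionally on $\Pi$, the process $r^{-s}\Lambda_su(X_s)/w(X_s)$ is a supermartingale. With $g=(uw)^{1/2}$, (8) and the Cauchy–Schwarz inequality give

$$(\mathbb E\,T_{\Pi,p}\,g)(i)\le g(i)\,\bigl(\mathbb E[r^{\zeta_p}\Lambda_{\zeta_p}]\bigr)^{1/2}.$$

By the assumption on $p$, we have $r^p\le e^{-2/\gamma}\le1-1/(17\gamma)$. Hence $r^{\zeta_p}\Lambda_{\zeta_p}\le1-1/(17\gamma)$ whenever $\zeta>\tau$. By (7), $\mathbb E\,T_{\Pi,p}\,g\le(1-1/(2380\,\ell\nu))\,g$. □

If a new partition is drawn independently at each outer iteration, then $\mathbb E|e_t|\le(\mathbb E\,T_\Pi)^t|e_0|$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $\limsup\|e_t\|^{1/t}\le\rho(\mathbb E\,T_\Pi)$ for every initial vector. The same holds for $T_{\Pi,p}$.

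We remark that the theorem has content for $q=1$ as well. It then says that no adaptive sequence of partitions is better, by more than an absolute factor, than independent sampling from one distribution.

If the given method uses fixed subdomains $\Omega_1,\dots,\Omega_K$, the blocks of $\Pi$ may be merged into $K$ sets $S_k\subseteq\Omega_k$, because merging can only increase $\zeta$. Each processor then keeps its part of the matrix, and only the interfaces move.

## 3. A comparison with a fixed partition.

Choose $\phi,\psi>0$ with $A\phi\ge0$ and $A^T\psi\ge0$. Such vectors always exist, and $\phi=\psi=\mathbf 1$ will do if $A$ is diagonally dominant by rows and columns. Give the ordered pair $(i,j)$, $i\ne j$, the weight $c_{ij}=\psi_i|a_{ij}|\phi_j$. The *cut* of a partition is the total weight of the pairs whose indices lie in different blocks.

**DEFINITION 3.1.** An admissible partition is *stable* if its cut cannot be decreased by removing the elements of an admissible set $U$ from their blocks and making $U$ a new block.

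In particular, an admissible partition of minimum cut is stable.

Replacing $A$ by $\operatorname{diag}(\psi)A\operatorname{diag}(\phi)$ transforms block methods into block methods with the same iteration counts. We therefore assume in the proofs that $C=(c_{ij})$ and that $A$ has nonnegative row and column sums. We write

$$W_\Pi=\operatorname{diag}(N_\Pi\mathbf 1),\qquad \partial(U)=\sum_{i\in U,\ j\notin U}(c_{ij}+c_{ji}).$$

### 3.1. Asymptotic convergence.

We begin with a form of the convexity theorems of Kingman [13] and Cohen [6]. For Z-matrices $Z,Z'$ and $0<\theta<1$, let their *mean* $Z_\theta$ have diagonal entries $\theta z_{ii}+(1-\theta)z'_{ii}$ and off-diagonal entries $-|z_{ij}|^\theta|z'_{ij}|^{1-\theta}$. If $f,g\ge0$ and $h=f^\theta g^{1-\theta}$, the arithmetic–geometric mean inequality gives

$$\frac{(Z_\theta h)_i}{h_i}\ge\theta\frac{(Zf)_i}{f_i}+(1-\theta)\frac{(Z'g)_i}{g_i}\qquad\text{whenever }h_i>0.\tag{9}$$

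Thus $Z_\theta$ is a nonsingular M-matrix if $Z$ is one and $Z'g\ge0$ for some $g>0$.

It follows that the real diagonal matrices $X$ for which $A-X$ is a nonsingular M-matrix form an open convex set containing $0$. Its Minkowski functional

$$\sigma(X)=\inf\{s>0:\ A-X/s\text{ is a nonsingular M-matrix}\}$$

is subadditive and positively homogeneous, and $\sigma(D)=\nu_J$.

**LEMMA 3.2.** *For every partition, $\bigl|\sqrt{\nu(T_\Pi)}-\sqrt{\sigma(W_\Pi)}\bigr|\le1$.*

*Proof.* We omit the subscript $\Pi$. For $a>0$, the Z-matrix $A^{(a)}=A+(a-1)(W-N)$ satisfies $A^{(a)}\mathbf 1=A\mathbf 1\ge0$.

Let $s>\sigma(W)$, and define $a$ by $(1-\theta)(a-1)=\theta/s$. The mean of $A-W/s$ and $A^{(a)}$ is $M-a^{1-\theta}N$, which is therefore a nonsingular M-matrix. Hence

$$\rho(T)\le a^{-(1-\theta)}\le1-(1-\theta)(1-1/a),\qquad \nu(T)\le\frac1{1-\theta}+\frac s\theta.$$

Minimizing over $\theta$ gives $\nu(T)\le(1+\sqrt s)^2$.

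Conversely, let $r=e^{-1/\nu(T)}>\rho(T)$ and $a=r^{\theta/(1-\theta)}$. The mean of $M-N/r$ and $A^{(a)}$ is $A-(1-\theta)(1-a)W$. Since $1/(1-e^{-x})\le1+1/x$ for $x>0$,

$$\sigma(W)\le\frac1{(1-\theta)(1-a)}\le\frac1{1-\theta}+\frac{\nu(T)}\theta .$$

Minimizing over $\theta$ completes the proof. □

The next lemma is the level set argument of the discrete Cheeger inequality; see, e.g., Dodziuk [7].

**LEMMA 3.3.** *Every real vector $u$ satisfies $u^TAu\ge0$. If $X$ is diagonal and $\sum_{i\in U}x_{ii}\le\partial(U)$ for all subsets $U$ of the support of $u$, then*

$$2\delta\,u^TXu\le u^TAu+8\delta^2u^TDu\qquad\text{for all }\delta>0.$$

*Proof.* The row and column sums of $A$ are nonnegative, so

$$\sum_{i,j}c_{ij}(u_i-u_j)^2\le2u^TAu,\qquad \sum_{i,j}c_{ij}(u_i+u_j)^2\le4u^TDu.$$

Apply the hypothesis to $U=\{i:u_i^2>a\}$ and integrate over $a>0$. With the Cauchy–Schwarz inequality, this gives

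$$u^TXu\le\sum_{i,j}c_{ij}|u_i^2-u_j^2|\le(8\,u^TAu\;u^TDu)^{1/2}.$$

The arithmetic–geometric mean inequality gives the assertion. □

The key step is that a fast block method turns positivity on admissible sets into a property of the whole matrix.

**LEMMA 3.4.** *Let $F-A$ be diagonal, and let $V$ be a positive definite diagonal matrix. Suppose that*

*(a) $u^T(F+V)u\ge0$ for all $u$;*

*(b) $u^T(F-V)u\ge0$ for all $u$ with admissible support.*

*If a block method of multiplicity $q$ for $A$ has iteration count $\nu$, then $(1-\lambda)A+\lambda F$ is a nonsingular M-matrix for $\lambda=2/(\ell\nu)$.*

*Proof.* Let $G=F+2V$ and $\|u\|_V^2=u^TVu$. By (a) and (b), $G$ and all $F_\Omega$ with $\Omega$ admissible are nonsingular M-matrices. Starting from $g_0=\mathbf 1$, and writing $\Omega=\Omega_{t,k}$, define

$$w_t=G^{-1}Vg_t,\qquad z_{t,k}=2R_\Omega^TF_\Omega^{-1}R_\Omega Vw_t,\qquad g_{t+1}=g_t+2w_t+2\max_kz_{t,k}.$$

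Then $g_t,w_t>0$ and $z_{t,k}\ge0$. By (a) and (b),

$$\|w_t\|_V^2\le w_t^TGw_t=w_t^TVg_t,\qquad \|z_{t,k}\|_V^2\le z_{t,k}^TFz_{t,k}=2z_{t,k}^TVw_t .$$

Thus $\|w_t\|_V\le\|g_t\|_V$ and $\|z_{t,k}\|_V\le2\|R_\Omega^TR_\Omega w_t\|_V$. No index lies in more than $q$ of the sets, so

$$\|\max_kz_{t,k}\|_V^2\le\sum_k\|z_{t,k}\|_V^2\le4q\|w_t\|_V^2 .$$

Consequently $\|g_{t+1}\|_V\le(3+4\sqrt q)\|g_t\|_V$, and

$$\|w_t\|_V\le(7\sqrt q)^t\|g_0\|_V.\tag{10}$$

Put $f=w_t+z_{t,k}$. The vector $Gz_{t,k}$ equals $2V(w_t+z_{t,k})$ on $\Omega$ and is nonpositive elsewhere. Hence $Gf\le Vg_{t+1}$. On $\Omega$ we also have $Ff=Gw_t\ge0$. In summary,

$$w_t\le f\le w_{t+1},\qquad Ff\ge0\ \text{ on }\Omega.\tag{11}$$

Suppose that $Z=(1-\lambda)A+\lambda F$ is not a nonsingular M-matrix, and choose a nonzero $\xi\ge0$ with $Z\xi\le0$. Note that $0<\lambda\le1/3$. Set

$$y_t=(\xi/w_t^\lambda)^{1/(1-\lambda)},$$

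with $\xi$ scaled so that $y_0\le e_0$. We show by induction that all vectors available after $t$ outer iterations have error at least $y_t$.

Let $y=(\xi/f^\lambda)^{1/(1-\lambda)}$, with $f$ as in (11). Then $y_{t+1}\le y\le y_t$ and $\xi=y^{1-\lambda}f^\lambda$. At an index $i\in\Omega$ with $\xi_i>0$, (9) and (11) give $(Ay)_i\le0$. At an index with $\xi_i=0$, the same inequality follows from the signs of the entries of $A$. By Lemma 1.2, the local steps on $\Omega$ keep the error above $y$. This completes the induction.

In particular, $e_t\ge y_t$. By (10),

$$\rho\ge(7\sqrt q)^{-\lambda/(1-\lambda)}\ge1-\frac{\lambda}{1-\lambda}\ln(7\sqrt q).$$

Since $\nu\ge1$ and $\ln7<2$, we obtain

$$1/\lambda\le1+\nu\ln(7\sqrt q)<\nu\bigl(3+\tfrac12\ln q\bigr)=1/\lambda,$$

a contradiction. □

We can now prove the second main result.

**THEOREM 3.5.** *Let $\Pi$ be a stable partition, and let a block method of multiplicity $q$ have iteration count $\nu$. Then*

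$$\nu(T_\Pi)\le8\sqrt{\ell\,\nu\,\nu_J}.$$

*Equivalently, the gain of the method is at most $64\ell$ times the square of the gain of block Jacobi with the partition $\Pi$.*

*Proof.* Let $W=W_\Pi$, and let $U$ be admissible. Making $U$ a new block replaces the weight of the cut pairs that meet $U$ by $\partial(U)$. Stability therefore implies

$$\sum_{i\in U}w_{ii}\le\partial(U).$$

For $\delta>0$ put

$$F=A+9\delta^2D-\delta W,\qquad V=\delta^2D+\delta W.$$

Then $F+V=A+10\delta^2D$ and $F-V=A+8\delta^2D-2\delta W$. By Lemma 3.3, the hypotheses of Lemma 3.4 hold. Thus $\sigma(\delta W-9\delta^2D)\le\ell\nu/2$, and subadditivity gives

$$\sigma(W)\le\frac{\ell\nu}{2\delta}+9\delta\nu_J.$$

The best $\delta$ yields $\sigma(W)\le\sqrt{18\,\ell\nu\nu_J}$. Since $\ell\nu\nu_J\ge6$, Lemma 3.2 gives

$$\nu(T_\Pi)\le(6^{-1/4}+18^{1/4})^2\sqrt{\ell\nu\nu_J}\le8\sqrt{\ell\nu\nu_J}.\qquad\square$$

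The partition does not depend on the method with which it is compared. One stable partition therefore gives the lower bound $\nu\ge\nu(T_\Pi)^2/(64\,\ell\,\nu_J)$ for all choices of blocks, weights, orderings, and inner iterations allowed by Definition 1.1.

### 3.2. Practical considerations.

Suppose that the admissible sets are the subsets of given subdomains $\Omega_1,\dots,\Omega_K$. A stable partition can then be found with the expansion moves of Boykov, Veksler, and Zabih [3]. Start with blocks $S_k\subseteq\Omega_k$, and transfer a subset of some $\Omega_k$ to $S_k$ whenever this lowers the cut. The best transfer for a given $k$ is found by one maximum flow computation. The process terminates, and its result is stable, because transferring $U$ to $S_k$ cuts no more weight than making $U$ a separate block. For integer weights, the number of moves is at most the initial cut.

Cuts are usually minimized in order to reduce the volume of communication. Vecharynski, Saad, and Sosonkina [21] instead used the matrix entries to seek partitions that improve block Jacobi, and gave experimental evidence of the benefit. The lemmas above give a guarantee for the minimum weighted cut.

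**THEOREM 3.6.** *If $\Pi_*$ has minimum cut among the admissible partitions, then every admissible partition $\Pi$ satisfies*

$$\nu(T_{\Pi_*})\le\nu(T_\Pi)+7\sqrt{\nu_J}.$$

*Proof.* Write $W_*=W_{\Pi_*}$ and $W=W_\Pi$. For any set $U$, the partition that agrees with $\Pi$ inside $U$, agrees with $\Pi_*$ outside $U$, and separates $U$ from its complement is admissible. Its cut is at least that of $\Pi_*$. Hence

$$\sum_{i\in U}(W_*-W)_{ii}\le\partial(U).$$

Let $X=2\delta(W_*-W)-8\delta^2D$. By Lemma 3.3, $A-X+\eta D$ is a nonsingular M-matrix for every $\eta>0$, and so $\sigma(X)\le1$. Therefore

$$\sigma(W_*)\le\sigma(W)+\min_{\delta>0}\Bigl(\frac1{2\delta}+4\delta\nu_J\Bigr)=\sigma(W)+\sqrt{8\nu_J}.$$

By Lemma 3.2,

$$\bigl(\sqrt{\nu(T_{\Pi_*})}-1\bigr)^2\le\bigl(\sqrt{\nu(T_\Pi)}+1\bigr)^2+\sqrt{8\nu_J}.$$

Both iteration counts are at most $\nu_J$, by the comparison theorem for regular splittings [20]. Since $4+\sqrt8<7$, the result follows. □

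For the model problem of §1, $\nu(T_\Pi)$ has order $1/(Hh)$ and the additive term has order $1/h$. The relative loss is then $O(H)$.

Exact block solves are not needed for a fixed partition either. Let $a\in(0,1)$ satisfy $a^2>\max\{\rho(T_\Pi),\rho(J)^p\}$. Then $D-a^{-2/p}C$ and $M_\Pi-a^{-2}N_\Pi$ are nonsingular M-matrices, and so is their mean with $\theta=1/2$. Hence there is $g>0$ with

$$J_\Pi g+a^{-1}D^{-1}N_\Pi g\le a^{1/p}g.$$

Induction gives $T_{\Pi,j}\,g\le a^{j/p}g$ for $j\le p$. It follows that $\rho(T_{\Pi,p})^2\le\max\{\rho(T_\Pi),\rho(J)^p\}$. In particular, $\nu(T_{\Pi,p})\le2\nu(T_\Pi)+1$ once $p\ge\nu_J/\nu(T_\Pi)$.

Theorem 3.5 also has a consequence for preconditioned conjugate gradients, where the local solvers need not satisfy any sign condition. Below, $\kappa$ denotes the ratio of the extreme eigenvalues.

**COROLLARY 3.7.** *Let $A$ be symmetric, and let $P=\sum_kR_{\Omega_k}^TX_kR_{\Omega_k}$ be positive definite. Assume that the $X_k$ are symmetric positive semidefinite, that the $\Omega_k$ are admissible, and that no index lies in more than $q$ of them. Then every stable partition satisfies*

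$$\kappa(M_\Pi^{-1}A)\le16\sqrt{q\,\ell\,\kappa(PA)\,\kappa(D^{-1}A)}.$$

*Proof.* Scale $P$ so that $\lambda_{\max}(PA)=1$. In the semidefinite order, $R_{\Omega_k}^TX_kR_{\Omega_k}\preceq A^{-1}$. Thus $\|X_k^{1/2}R_{\Omega_k}A^{1/2}\|_2\le1$, which is equivalent to $X_k\preceq A_{\Omega_k}^{-1}$. Hence

$$P\preceq\hat P=\sum_kR_{\Omega_k}^TA_{\Omega_k}^{-1}R_{\Omega_k}.$$

The matrix $I-\hat PA/q$ is the iteration matrix of a block method of multiplicity $q$. It is nonnegative, so its spectral radius is its largest eigenvalue. Its iteration count is therefore at most $q\,\kappa(PA)$. Now apply Theorem 3.5, together with $\nu_J\le\kappa(D^{-1}A)$ and $\kappa(M_\Pi^{-1}A)\le2\nu(T_\Pi)$. □

## 4. The largest effect of overlap.

One family of examples shows that both the square and the logarithm are necessary. Recall that a Stieltjes matrix is a symmetric nonsingular M-matrix.

**THEOREM 4.1.** *Let $L\ge1$ and $d\ge2$ be integers, and let the admissible sets be those with at most $m=3\cdot2^dL$ elements. There is a Stieltjes matrix with at most four nonzeros per row for which*

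*(a) a stationary multisplitting of multiplicity $q=2^{d+1}$, with weights zero and one, has gain at least $\ell L^2/18$;*

*(b) block Jacobi has gain at most $3L$ for every admissible partition;*

*(c) every block method of multiplicity one has gain at most $3456L^2$.*

*Proof.* Take a connected cubic graph of girth greater than $m$ [9], and call its $n_0$ vertices branch vertices. Replace each edge by a path of $L$ edges. Let $D$ and $S$ be the degree and adjacency matrices of the new graph, and put $A=D-(1-\eta)S$ with $0<\eta<1$. Then $\nu_J=1/\eta$.

(a) For each branch vertex $k$, let $\Omega_k$ consist of the vertices at distance less than $dL$ from $k$. These sets have at most $m$ elements, and no vertex lies in more than $2^{d+1}$ of them. Solve exactly on each $\Omega_k$, and take entry $i$ of the new iterate from the block of a branch vertex $k$ nearest to $i$. The iteration matrix satisfies

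$$(T\mathbf 1)_i=\mathbb E(1-\eta)^{\zeta_i},$$

where $\zeta_i$ is the exit time from $\Omega_k$ of simple random walk started at $i$.

Define $\delta_0=1$ and, for $s\ge1$,

$$\delta_s=\begin{cases}(\delta_{s-1}+3)/2&\text{if }L\text{ divides }s,\\ \delta_{s-1}+2&\text{otherwise.}\end{cases}$$

The closed ball of radius $dL$ about $k$ is a tree. Consider the function whose value at distance $r$ from $k$ is $\sum_{s<r}\delta_s$. By the recursion, its expected increase is one at every step taken from $\Omega_k$. Also $\delta_s\ge1+2(s\bmod L)$, and $i$ is within distance $L$ of $k$. Optional stopping gives

$$\mathbb E\zeta_i\ge\sum_{s=L}^{dL-1}\delta_s\ge(d-1)L^2.$$

As $\eta\to0$, we have $(1-(T\mathbf 1)_i)/\eta\to\mathbb E\zeta_i$. For small $\eta$, the gain $(1-\rho(T))/\eta$ is therefore at least $(d-1)L^2/2$. Finally, $\ell=6+(d+1)\ln2\le9(d-1)$.

(b) The graph has $3n_0L/2$ edges and $3n_0L/2-n_0/2$ vertices. Every admissible set induces a forest, so every admissible partition cuts at least $n_0/2$ edges. By symmetry,

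$$\nu(T_\Pi)\ge\frac{\mathbf 1^TM_\Pi\mathbf 1}{\mathbf 1^TA\mathbf 1}\ge1+\frac{1-\eta}{3L\eta}\ge\frac{\nu_J}{3L}.$$

(c) Apply Theorem 3.5 with $q=1$ to a partition of minimum cut. By (b), the gain is at most $64\cdot6\cdot(3L)^2$. □

Parts (a) and (c) show that the factor $\ell$ in Theorem 2.1 cannot be reduced in order, even if the partitions are chosen adaptively. Parts (a) and (b) show that Theorem 3.5 is sharp up to an absolute constant, for independent choices of $L$ and $d$.

## 5. Concluding remarks.

For M-matrices and the methods of Definition 1.1, the advantage of overlap has two sources. Overlap avoids fixed interfaces, which can at most square the gain, up to a constant. This benefit can also be obtained by moving the interfaces of a nonoverlapping method. Overlap also allows a choice among $q$ values for each variable, which is worth at most a further factor of order $1+\log q$. Both effects can occur in full for the same matrix.

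These results count outer iterations, and do not include the cost of moving data when a partition changes. The distribution in Theorem 2.1 is built from a run of the overlapping method, and we make no claim that it can be sampled cheaply. Coarse spaces are not covered. Overrelaxation and modified transmission conditions are covered only insofar as they lead to the preconditioners of Corollary 3.7.

## REFERENCES

[1] R. ANDERSEN, D. F. GLEICH, AND V. MIRROKNI, *Overlapping clusters for distributed computation*, in Proc. Fifth ACM International Conference on Web Search and Data Mining, 2012, pp. 273–282.

[2] A. BERMAN AND R. J. PLEMMONS, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, 1979.

[3] Y. BOYKOV, O. VEKSLER, AND R. ZABIH, *Fast approximate energy minimization via graph cuts*, IEEE Trans. Pattern Anal. Mach. Intell., 23 (2001), pp. 1222–1239.

[4] N. BUCHBINDER, J. NAOR, AND R. SCHWARTZ, *Simplex partitioning via exponential clocks and the multiway-cut problem*, SIAM J. Comput., 47 (2018), pp. 1463–1482.

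[5] X.-C. CAI AND M. SARKIS, *A restricted additive Schwarz preconditioner for general sparse linear systems*, SIAM J. Sci. Comput., 21 (1999), pp. 792–797.

[6] J. E. COHEN, *Convexity of the dominant eigenvalue of an essentially nonnegative matrix*, Proc. Amer. Math. Soc., 81 (1981), pp. 657–658.

[7] J. DODZIUK, *Difference equations, isoperimetric inequality and transience of certain random walks*, Trans. Amer. Math. Soc., 284 (1984), pp. 787–794.

[8] C. R. DOHRMANN, A. KLAWONN, AND O. B. WIDLUND, *Domain decomposition for less regular subdomains: Overlapping Schwarz in two dimensions*, SIAM J. Numer. Anal., 46 (2008), pp. 2153–2168.

[9] P. ERDŐS AND H. SACHS, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe, 12 (1963), pp. 251–257.

[10] A. FROMMER AND B. POHL, *A comparison result for multisplittings and waveform relaxation methods*, Numer. Linear Algebra Appl., 2 (1995), pp. 335–346.

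[11] A. FROMMER AND D. B. SZYLD, *An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms*, SIAM J. Numer. Anal., 39 (2001), pp. 463–479.

[12] M. T. JONES AND D. B. SZYLD, *Two-stage multisplitting methods with overlapping blocks*, Numer. Linear Algebra Appl., 3 (1996), pp. 113–124.

[13] J. F. C. KINGMAN, *A convexity property of positive matrices*, Quart. J. Math. Oxford Ser. (2), 12 (1961), pp. 283–284.

[14] J. KLEINBERG AND É. TARDOS, *Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields*, J. ACM, 49 (2002), pp. 616–639.

[15] C. MENDLER-DÜNNER AND A. LUCCHI, *Randomized block-diagonal preconditioning for parallel learning*, arXiv:2006.13591, 2020.

[16] D. P. O'LEARY AND R. E. WHITE, *Multi-splittings of matrices and parallel solution of linear systems*, SIAM J. Algebraic Discrete Meth., 6 (1985), pp. 630–640.

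[17] D. B. SZYLD AND M. T. JONES, *Two-stage and multisplitting methods for the parallel solution of linear systems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 671–679.

[18] A. TOSELLI AND O. WIDLUND, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.

[19] S. TU, S. VENKATARAMAN, A. C. WILSON, A. GITTENS, M. I. JORDAN, AND B. RECHT, *Breaking locality accelerates block Gauss–Seidel*, arXiv:1701.03863, 2017.

[20] R. S. VARGA, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1962.

[21] E. VECHARYNSKI, Y. SAAD, AND M. SOSONKINA, *Graph partitioning using matrix values for preconditioning symmetric positive definite systems*, SIAM J. Sci. Comput., 36 (2014), pp. A63–A87.
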